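\documentclass[pra,twocolumn,floatfix,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\VC}{\mathcal{V}}
\newcommand{\id}{\openone}
\newcommand{\ad}{^\dagger}
\newcommand{\thv}{\boldsymbol{\theta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Sharp limits on cost concentration in quantum landscapes with narrow gorges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
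For parameterized quantum circuits (PQCs) with a deep minimum, barren plateaus are equivalent to cost concentration and narrow gorges. This leaves open how flat a landscape can be while still containing a gorge. In this work, we answer that question for noiseless PQCs with $m$ independent, uniformly random angles, each driving one gate with an involutory generator. If the state or the observable evolves in an operator space of dimension $D$, and the cost somewhere departs from its mean by $\Delta$, then the cost variance is at least $\Delta^2/\sum_{j=1}^{D}\binom{m}{j}2^j$. A circuit based on the quantum Zeno effect matches this bound up to a constant factor in the exponent, so the smallest possible variance is $\Delta^2\exp[-\Theta(D\log(1+m/D))]$. For problem size $n$ and polynomial $m$, narrow gorges are therefore impossible when $D\in o(n/\log n)$, and they do occur with $D\in\OC(n/\log n)$. Our method also gives an exact pinching inequality for sequences of measurements: $m$ unrecorded two-outcome projective measurements on a $d$-level system map $\rho$ to a state that dominates $\rho/\sum_{j<d}\binom{m}{j}$, and this constant is optimal for all $m$ and $d$.
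\end{abstract}

\maketitle

\section{Introduction}

Variational quantum algorithms train a parameterized quantum circuit (PQC) by minimizing an expectation value. Their success depends on the shape of the cost landscape, and two unfavorable shapes have received much attention. On a \textit{barren plateau}, typical gradients are exponentially small in the problem size $n$~\cite{mcclean}. In a \textit{narrow gorge}, good cost values exist but occupy an exponentially small part of parameter space~\cite{cerezo}.

Arrasmith, Holmes, Cerezo and Coles proved that barren plateaus are equivalent to exponential concentration of the cost and, when a deep minimum exists, to narrow gorges~\cite{arrasmith}. They concluded that some conceivable landscapes are not quantum landscapes, and they proposed studying which ones are. Miao and Barthel later obtained a tighter form of the equivalence for Haar-random gates~\cite{miao}.

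These results convert one upper bound on fluctuations into another. They do not say how far such bounds could be strengthened. Can a landscape with a deep minimum be much flatter than exponential in the number of qubits? Is there a degree of flatness beyond which the minimum must disappear? Barren plateaus are usually attributed to the large dimension of the space that the circuit explores, and for sufficiently random circuits the variance is inversely proportional to such a dimension~\cite{ragone,fontana}. One might therefore expect a narrow gorge to require an exponentially large space.

In this work, we determine the trade-off between the depth of a gorge and the flatness around it, for the circuits considered in Ref.~\cite{arrasmith}. In the worst case the dimension enters the variance through an exponent. With $m$ parameters and an operator space of dimension $D\ll m$, a gorge of unit depth is compatible with a variance of $(m/D)^{-\Theta(D)}$ and with nothing smaller. The lower bound holds at every depth and for arbitrary fixed gates. The matching example shows that a barren plateau with a narrow gorge fits on fewer than $\log_2 n$ qubits, and that the variance can be doubly exponentially small in the number of qubits. For fidelity costs we also find the trade-off in terms of the Hilbert space dimension $d$. For general observables, a gap between the exponents $2d-2$ and $d^2-1$ remains if one knows only $d$ and not $D$.

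We start with the setting and with earlier bounds. We then state our results, describe the circuit that attains them, and discuss what is left open. The proofs are in the appendices.

\section{Background}\label{sec:background}

This section fixes the class of circuits, recalls the landscape features at issue, and defines the dimension that appears in our bounds.

\subsection{Cost Functions and PQC Structure}

On a Hilbert space of dimension $d\ge2$ we consider costs
\begin{equation}\label{eq:cost}
C(\thv)=\Tr[\rho(\thv)O],\qquad \rho(\thv)=U(\thv)\rho U\ad(\thv),
\end{equation}
where $\rho$ is a state, $O$ is Hermitian, and
\begin{equation}\label{eq:pqc}
U(\thv)=e^{-i\theta_mH_m/2}W_m\cdots e^{-i\theta_1H_1/2}W_1 .
\end{equation}
The $W_l$ are arbitrary fixed unitaries, and the $H_l$ are Hermitian with $H_l^2=\id$. Averages are over independent angles $\theta_l$, each uniform on $[0,2\pi]$. We call $C$ a \textit{fidelity cost} if $\rho$ is pure and $O=\id-\ket{w}\bra{w}$ for a unit vector $w$.

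The largest departure of the cost from its mean is
\begin{equation}
\Delta=\max_{\thv}\big|C(\thv)-\E C\big| .
\end{equation}
Every minimum lies at most $\Delta$ below the mean. Our main object is the scale-free ratio $\Var C/\Delta^2$.

\subsection{Barren Plateaus and Narrow Gorges}

Consider a family of costs indexed by $n$, with $m\in\OC(\poly(n))$. A quantity is exponentially small if it is in $\OC(b^{-n})$ for some $b>1$. The following definitions are those of Ref.~\cite{arrasmith}. There $n$ is the number of qubits, and our examples can be put in that form by adding idle qubits.

\begin{definition}[Barren Plateau]
The family has a barren plateau if $\max_l\Var[\partial_lC]$ is exponentially small.
\end{definition}

\begin{definition}[Narrow Gorge]
The family has a narrow gorge if $\E C-\min C\in\Omega(1/\poly(n))$ and $P(|C-\E C|\ge\delta)\le G(n)/\delta^2$ for all $\delta>0$, with $G(n)$ exponentially small.
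\end{definition}

In each angle the cost has only the frequencies $0$ and $\pm1$. Parseval's identity then gives the equivalence of Refs.~\cite{arrasmith,miao} in the form
\begin{equation}\label{eq:equiv}
\max_l\Var[\partial_lC]\le\Var C\le\sum_l\Var[\partial_lC].
\end{equation}
All our bounds on $\Var C$ thus carry over to the largest gradient variance, up to a factor $m$.

Since there are $3^m-1$ nonzero frequencies, the Cauchy--Schwarz inequality also gives
\begin{equation}\label{eq:trivial}
\Var C\ge\frac{\Delta^2}{3^m-1}.
\end{equation}
Equality holds for $\prod_l(1+2\cos\theta_l)/3$, so nothing better follows from the frequency spectrum alone.

\subsection{Dimension and Variance}

\begin{definition}[Dimension]\label{def:dim}
The cost has dimension at most $D$ if the traceless part of $\rho$ or of $O$ lies in a real space $\VC$ of Hermitian operators, with $\dim\VC\le D$, that is invariant under conjugation by every $W_l$ and every $e^{-i\theta H_l/2}$.
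\end{definition}

One can always take $D=d^2-1$. If all gates lie in the group generated by a dynamical Lie algebra $\mathfrak g$, and $O$ is traceless with $iO\in\mathfrak g$, one can take $D=\dim\mathfrak g$.

Larocca \textit{et al.} proposed that gradient variances scale inversely with a polynomial in $\dim\mathfrak g$~\cite{larocca}. Exact formulas of this type were proved in Refs.~\cite{ragone,fontana} and have been extended to arbitrary states and observables~\cite{alcantara,xie}. They require the circuit to form a $2$-design on its group, at least approximately. Lower bounds without that requirement are known for special architectures, such as random local gates~\cite{cerezo,napp} or Pauli rotations interleaved with Clifford gates~\cite{letcher}. For the whole class in Eq.~\eqref{eq:pqc} we know of no earlier bound better than Eq.~\eqref{eq:trivial}.

\subsection{Pinching}

Averaging one gate over its angle gives the channel $\mathcal P(\rho)=(\rho+H\rho H)/2$. This is a two-outcome projective measurement whose result is discarded, also called a pinching. Hayashi's pinching inequality states that $\mathcal P(\rho)\ge\rho/2$~\cite{hayashi}, and Winter has given a weighted generalization~\cite{winter}. Applying the inequality $m$ times loses a factor $2^m$, whatever the dimension.

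There are earlier signs that bounded dimension should help. A classical regular branching program of width $d$ that accepts some input accepts one of Hamming weight at most $d$~\cite{brry}. Similarly, the coefficients of a product of invertible matrix polynomials in separate variables are spanned by those of small support~\cite{agks}. These statements show that certain quantities are nonzero, whereas for quantum amplitudes we need to control their size. Quantitative bounds are known for sums of few exponentials in one variable~\cite{emm,zhang}, which correspond to a single fixed Hamiltonian.

\section{Results}

Our bounds are expressed through the sums
\begin{equation}
N_t(m,k)=\sum_{j=0}^{k}\binom mj t^j .
\end{equation}
For $k\ge m$ this equals $(1+t)^m$. For $1\le k\le m$ and $t\ge1$ it is at most $(etm/k)^k$. All of our lower bounds come from one lemma on random matrix products.

\begin{lemma}\label{lem:main}
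Let $V_1,\dots,V_m$ be independent random unitaries on $\mathbb C^q$, each taking finitely many values. Suppose that $V_l$ equals a given unitary $V_{l*}$ with probability at least $1/(1+t)$, where $t>0$. For $v\in\mathbb C^q$ put $\psi=V_m\cdots V_1v$, $\psi_*=V_{m*}\cdots V_{1*}v$ and $M=\E[\psi\psi\ad]$. Then
\begin{equation}\label{eq:main}
\psi_*\psi_*\ad\le N_t(m,q-1)\,M .
\end{equation}
Moreover, for $0\le k<q$,
\begin{equation}\label{eq:robust}
\psi_*\psi_*\ad\le N_t(m,k)\,\big(M+\tau_k(M)\id\big),
\end{equation}
where $\tau_k(M)$ is the sum of all but the $k$ largest eigenvalues of $M$.
\end{lemma}

The distinguished product may have probability only $(1+t)^{-m}$, yet at fixed $q$ its weight in $M$ is at least inverse polynomial in $m$. To prove this we track $q$ potentials. The $k$th one measures how much of the distinguished vector can be subtracted from the current average before the $k$th elementary symmetric function of the eigenvalues vanishes. G\r{a}rding's convexity theorem~\cite{garding} shows that these potentials obey Pascal's recursion as an inequality. The same recursion underlies the Sauer--Shelah lemma~\cite{sauer,shelah}, which is why the same binomial sum appears. The proof is in Appendix~\ref{app:lemma}.

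\subsection{The average state contains every reachable state}

Applying Lemma~\ref{lem:main} to state vectors gives an exact result.

\begin{theorem}\label{thm:pinch}
For every PQC as in Eq.~\eqref{eq:pqc}, every state $\rho$ and every parameter vector $\thv_*$,
\begin{equation}\label{eq:state}
\rho(\thv_*)\le N_1(m,d-1)\,\E\rho(\thv).
\end{equation}
Equivalently, any $m$ two-outcome pinchings on $\mathbb C^d$ satisfy
\begin{equation}\label{eq:pinch}
\mathcal P_m\circ\cdots\circ\mathcal P_1(\rho)\ge\frac{\rho}{\sum_{j=0}^{d-1}\binom mj}.
\end{equation}
The constant is optimal for every $m\ge1$ and $d\ge2$.
\end{theorem}

See Appendices~\ref{app:bounds} and~\ref{app:zeno} for the bound and its optimality. On a qubit the constant is $m+1$, and it reaches $2^m$ only when $d\ge m+1$.

As an illustration, take the standard example of a narrow gorge, $C_G=1-\prod_{l=1}^m\cos^2(\theta_l/2)$, which is realized on $m$ qubits in Refs.~\cite{cerezo,arrasmith}. The maximum of $1-C_G$ is $2^m$ times its mean. By Theorem~\ref{thm:pinch}, any realization with $O\le\id$ needs at least $m+1$ levels. That many also suffice: let $H_l$ exchange $\ket0$ with $\ket l$ and fix the other levels, and take $W_l=\id$, $\rho=\ket0\bra0$ and $O=\id-\rho$.

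\subsection{Gorges limit cost concentration}

Applying Lemma~\ref{lem:main} in operator space bounds the variance.

\begin{theorem}\label{thm:var}
For any PQC and cost as in Section~\ref{sec:background}, the following hold.
\begin{itemize}
\item If the cost has dimension at most $D\ge1$, then
\begin{equation}\label{eq:var}
\Var C\ge\frac{\Delta^2}{N_2(m,D)-1}.
\end{equation}
\item If the cost is a fidelity cost, then
\begin{equation}\label{eq:fid}
\Var C\ge\frac{\Delta^2}{9m^2N_1(m,d)^2}.
\end{equation}
\end{itemize}
\end{theorem}

The two parts are proved in Appendices~\ref{app:bounds} and~\ref{app:fid}. The second needs an additional argument, because the first would in general give an exponent of order $d^2$. For a weighted sum of costs over a training set, Eq.~\eqref{eq:var} holds with $D$ equal to the sum of their dimensions.

An exact invariant subspace is not essential. Let $\Sigma$ be the covariance matrix of $\rho(\thv)$ in the Hilbert--Schmidt inner product. Appendix~\ref{app:bounds} also shows that, for $0\le k\le d^2-2$,
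\begin{equation}\label{eq:approx}
\Delta^2\le N_2(m,k+1)\big(\Var C+\tau_k(\Sigma)\Tr O^2\big).
\end{equation}
Thus a similar bound holds whenever the output state fluctuates in only $k$ directions, up to a small enough remainder.

\subsection{The limits are attained}

The next theorem provides very flat landscapes whose minimum is the true ground energy of an observable of norm one.

\begin{theorem}\label{thm:example}
Let $m,k\ge1$ and $d=k+1$. There are PQCs on $\mathbb C^d$, made of $m$ identical layers acting on a pure state, with the following costs.
\begin{itemize}
\item A fidelity cost with $C(\boldsymbol0)=0$ and
\begin{equation}\label{eq:ex1}
\E[(1-C)^2]\le(27k/m)^{2k}.
\end{equation}
\item For even $d$, a cost of dimension at most $3d/2$ with $O^2=\id$, $C(\boldsymbol0)=-1$ and
\begin{equation}\label{eq:ex2}
\E[C^2]\le(73k/m)^{k}.
\end{equation}
\end{itemize}
\end{theorem}

The circuit is described in Section~\ref{sec:demo} and analyzed in Appendix~\ref{app:zeno}. Together, Theorems~\ref{thm:var} and~\ref{thm:example} have two consequences, which we derive in Appendix~\ref{app:cor}.

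\begin{corollary}\label{cor:order}
Let $m\ge600$, $D\ge3$ and $d\ge2$. Over nonconstant costs with $m$ parameters and dimension at most $D$,
\begin{equation}
\inf\frac{\Var C}{\Delta^2}=\exp\!\Big[-\Theta\Big(D\log\big(1+\tfrac mD\big)\Big)\Big],
\end{equation}
with absolute implied constants. The same formula, with $d$ in place of $D$, holds for fidelity costs on $\mathbb C^d$. In both cases this order is attained with $\|O\|=1$ and a minimum at least $1/2$ below the mean.
\end{corollary}

\begin{corollary}\label{cor:threshold}
Consider families with $m\in\OC(\poly(n))$.
\begin{itemize}
\item If the dimension is in $o(n/\log n)$, there is no narrow gorge. If such a family has a barren plateau, then $\Delta$ is exponentially small, so the whole landscape is flat.
\item There is a family with $m=n^2$, $\|O\|=1$ and dimension in $\OC(n/\log n)$ that has both a barren plateau and a narrow gorge. For large $n$ it acts on fewer than $\log_2n$ qubits.
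\end{itemize}
\end{corollary}

\section{Analytical Demonstration}\label{sec:demo}

We now describe the circuit behind Theorem~\ref{thm:example} and the optimality in Theorem~\ref{thm:pinch}. Identify $\mathbb C^{k+1}$ with the symmetric subspace of $k$ fictitious spins $1/2$, and let $\ket j$ be the normalized symmetric state with $j$ flipped spins. On this subspace define
\begin{equation}\label{eq:ops}
J=\frac12\sum_{a=1}^kY_a,\qquad H=Z^{\otimes k},\qquad R=X^{\otimes k}.
\end{equation}
Then $H\ket j=(-1)^j\ket j$ and $R\ket j=\ket{k-j}$, and both operators anticommute with $J$. The circuit starts in $\ket0$ and is
\begin{equation}\label{eq:zeno}
U(\thv)=e^{-i\theta_mH/2}e^{-i\epsilon J}\cdots e^{-i\theta_1H/2}e^{-i\epsilon J}.
\end{equation}
The first cost uses $\epsilon=\pi/m$ and $O=\id-\ket k\bra k$. The second uses $\epsilon=\pi/(2m)$ and $O=-R$. If $d$ is a power of two and $j$ is stored in binary, the trainable gate is a $Z$ rotation of the last qubit and $R$ is the Pauli string $X\otimes\cdots\otimes X$. Like any unitary on $\mathbb C^d$, the fixed gate can be compiled into $\poly(d)$ two-qubit gates.

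At $\thv=\boldsymbol0$ the small rotations add up and carry the input to a ground state, as in perfect state transfer along a spin chain~\cite{christandl}. Random angles destroy the coherence between neighboring levels and almost stop this motion. This is the quantum Zeno effect~\cite{misra}, in the form known as random decoupling~\cite{viola}. Each level to be crossed suppresses the amplitude by a factor of order $\sqrt{k/m}$, and both observables respond only after $k$ crossings in total.

The second cost can be compared directly with the Lie algebraic theory. The algebra generated by $iH$ and $iJ$ is $\mathfrak{su}(2)^{\oplus d/2}$, and it contains $iO$. A Haar-random element of the corresponding group gives a variance of at least $2/(3d)$, as shown in Appendix~\ref{app:zeno}. The circuit in Eq.~\eqref{eq:zeno} with $m=146d$ layers reaches the ground state, yet its variance is at most $2^{-(d-1)}$. This is doubly exponentially small in the number of qubits. The variance formulas of Refs.~\cite{ragone,fontana} can therefore overestimate the variance by a factor exponential in $\dim\mathfrak g$ when their design hypothesis is dropped.

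These examples have exponents linear in $d$, while Eq.~\eqref{eq:var} with $D=d^2-1$ allows a quadratic one. The quadratic exponent is the correct one in a slightly larger model. Call a PQC \textit{$r$-shared} if each angle drives at most $r$ consecutive factors $e^{-i\theta H/2}W$, whose generators and fixed gates may differ.

\begin{proposition}\label{prop:shared}
For $r$-shared PQCs, Eq.~\eqref{eq:var} holds with $N_{2r}$ in place of $N_2$. Conversely, let $d$ be even and $L=d^2/2$. There is an $r$, depending only on $d$, such that for every $m$ some $r$-shared PQC on $\mathbb C^d$ has a nonconstant cost with $\Var C\le5(L/m)^{L}\Delta^2$.
\end{proposition}

The proof is in Appendices~\ref{app:bounds} and~\ref{app:shared}. Unlike in Theorem~\ref{thm:example}, $\Delta$ is here small compared with $\|O\|$. Table~\ref{tab} collects the exponents.

\begin{table}[t]
\begin{ruledtabular}
\begin{tabular}{lcc}
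Class of costs & Example & Bound\\
\hline
Dimension $D$ (a multiple of $3$) & $2D/3-1$ & $D$\\
Fidelity costs on $\mathbb C^d$ & $2d-2$ & $2d+2$\\
All costs on $\mathbb C^d$, $r(d)$-shared, $d$ even & $d^2/2$ & $d^2-1$\\
All costs on $\mathbb C^d$ & $2d-2$ & $d^2-1$\\
\end{tabular}
\end{ruledtabular}
\caption{\textbf{Flattest landscapes at fixed dimension.} As $m\to\infty$, the ratio $\Var C/\Delta^2$ can be in $\OC(m^{-\alpha})$ with $\alpha$ from the middle column. It is always in $\Omega(m^{-\alpha})$ with $\alpha$ from the last column.}
\label{tab}
\end{table}

\section{Discussion}

The equivalence of Ref.~\cite{arrasmith} says that a deep minimum on a barren plateau is surrounded by a concentrated landscape. We have determined, up to a constant factor in the exponent, how strong this concentration can be for a given number of parameters and a given operator space dimension. A number of qubits logarithmic in $m$ already allows a variance of $e^{-\Omega(m)}$. At fixed dimension, on the other hand, the variance cannot fall faster than a power of $m$ unless the gorge becomes shallow.

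This also adds to the list of landscapes that PQCs cannot produce. The exclusions found in Ref.~\cite{arrasmith} follow from the cost being sinusoidal in each angle. Ours rest on unitary evolution in finite dimension. To see the difference, consider one qubit that starts in $\ket0$, is rotated about $X$ by each $\theta_l$ in turn, and is fully dephased in the $Z$ basis after each rotation. Measuring $Z$ gives the cost $\prod_l\cos\theta_l$, which is sinusoidal in each angle and has $\Delta=1$ and variance $2^{-m}$. By Theorem~\ref{thm:var}, a noiseless circuit needs dimension $D\in\Omega(m)$ to reproduce it. In particular, our bounds do not extend to noisy circuits.

We have not closed the gap in the last row of Table~\ref{tab}. It amounts to a factor of two in the number of qubits needed to reach a given exponent with an arbitrary observable. Proposition~\ref{prop:shared} shows that a proof of a subquadratic exponent could not tolerate arbitrary sharing of an angle among consecutive gates, as ours does.

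\onecolumngrid
\appendix

\section{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

For a Hermitian matrix $X$, let $e_k(X)$ be the $k$th elementary symmetric function of its eigenvalues, with $e_0=1$. Let $A$ be a positive definite $q\times q$ matrix with eigenvalues $\lambda=(\lambda_1,\dots,\lambda_q)$, and let $\lambda^{(j)}$ be this list with $\lambda_j$ removed. If a vector $u$ has components $u_j$ in the eigenbasis of $A$, then
\begin{equation}
\det(x\id+A-suu\ad)=\prod_j(x+\lambda_j)-s\sum_j|u_j|^2\prod_{p\ne j}(x+\lambda_p).
\end{equation}
Comparing powers of $x$ gives, for $1\le k\le q$,
\begin{equation}\label{eq:g}
e_k(A-suu\ad)=e_k(A)\,[1-s\,g_k(A,u)],\qquad g_k(A,u):=\sum_j|u_j|^2\frac{e_{k-1}(\lambda^{(j)})}{e_k(\lambda)} .
\end{equation}
The first identity also holds for $k=0$ if we set $g_0=0$. Each $g_k$ is nonnegative, homogeneous of degree $-1$ in $A$, and unchanged under $(A,u)\mapsto(VAV\ad,Vu)$ for unitary $V$. The last one is $g_q(A,u)=u\ad A^{-1}u$. These are our potentials. The use of logarithmic derivatives of real-rooted polynomials as potentials is familiar from the barrier method~\cite{mss}.

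We use G\r{a}rding's theorem in the following form~\cite{garding}. Let $f$ be a real homogeneous polynomial on a real vector space, with $f(I)>0$ at some point $I$, and suppose that $x\mapsto f(X+xI)$ has only real roots for every $X$. Then the connected component of $\{f>0\}$ containing $I$ is an open convex cone.

\begin{lemma}\label{lem:step}
Let $A$ be positive definite, let $B$ be a convex combination of unitary conjugates of $A$, and let $t>0$. Then, for $1\le k\le q$ and every $u$,
\begin{equation}\label{eq:step}
g_k\Big(\frac{A+tB}{1+t},u\Big)\le g_k(A,u)+t\,g_{k-1}(A,u).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $u\neq0$. Consider $e_k$ on Hermitian matrices of size $q+1$. The polynomial $x\mapsto e_k(X+x\id)$ is a positive multiple of the derivative of order $q+1-k$ of $\det(X+x\id)$, so its roots are real by Rolle's theorem. Hence the component $\Gamma$ of $\{e_k>0\}$ containing $\id$ is an open convex cone. It contains every positive definite matrix. For a Hermitian $q\times q$ matrix $X$ and a real number $y$ we have
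\begin{equation}
e_k(X\oplus y)=e_k(X)+y\,e_{k-1}(X).
\end{equation}

Put $\kappa=e_k(A)/e_{k-1}(A)>0$. For unitary $V$, the matrix $VAV\ad\oplus y$ is positive definite when $y>0$ and has $e_k>0$ for all $y>-\kappa$. It therefore lies in $\Gamma$ for all $y>-\kappa$. Taking a limit and a convex combination gives
\begin{equation}\label{eq:first}
B\oplus(-\kappa)\in\overline\Gamma .
\end{equation}

Let $\gamma>0$ be the right side of Eq.~\eqref{eq:step}. By Eq.~\eqref{eq:g} for $k$ and $k-1$,
\begin{equation}
e_k\big((A-suu\ad)\oplus t\kappa\big)=e_k(A)[1-sg_k(A,u)]+t\,e_k(A)[1-sg_{k-1}(A,u)]=e_k(A)\,(1+t-s\gamma).
\end{equation}
This is positive for $0\le s<(1+t)/\gamma$, and the matrix is positive definite at $s=0$. For all such $s$ we thus have
\begin{equation}\label{eq:second}
(A-suu\ad)\oplus t\kappa\in\Gamma .
\end{equation}

An open convex cone satisfies $\Gamma+\overline\Gamma\subseteq\Gamma$. Adding $t$ times the matrix in Eq.~\eqref{eq:first} to the one in Eq.~\eqref{eq:second} gives $(A+tB-suu\ad)\oplus0\in\Gamma$. In particular $e_k(A+tB-suu\ad)>0$, which means $s\,g_k(A+tB,u)<1$. Letting $s$ increase to $(1+t)/\gamma$ gives $(1+t)g_k(A+tB,u)\le\gamma$. By homogeneity this is Eq.~\eqref{eq:step}.
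\end{proof}

The extra dimension in this proof encodes the concavity of $e_k/e_{k-1}$, which for positive matrices goes back to Marcus and Lopes~\cite{marcus}.

We can now prove Lemma~\ref{lem:main}. Fix $\eta>0$ and define
\begin{equation}
\psi_l=V_l\cdots V_1v,\qquad \psi_{l*}=V_{l*}\cdots V_{1*}v,\qquad M_l=\E[\psi_l\psi_l\ad]+\eta\id,\qquad \gamma_{l,k}=g_k(M_l,\psi_{l*}).
\end{equation}
By independence, $M_l=\E[V_lM_{l-1}V_l\ad]$. Separating a weight $1/(1+t)$ from the event $V_l=V_{l*}$ gives
\begin{equation}
M_l=V_{l*}\,\frac{M_{l-1}+tB_l}{1+t}\,V_{l*}\ad ,
\end{equation}
where $B_l$ is a convex combination of unitary conjugates of $M_{l-1}$. Lemma~\ref{lem:step} then yields
\begin{equation}
\gamma_{l,k}\le\gamma_{l-1,k}+t\,\gamma_{l-1,k-1}\qquad(1\le k\le q).
\end{equation}
We have $\gamma_{l,0}=0$. We also have $\gamma_{0,k}\le1$, because $e_k(M_0-vv\ad)=e_k(\eta\id)>0$. The numbers $N_t(l,k-1)$, with $N_t(l,-1)=0$, satisfy the same recursion and boundary conditions with equality. By induction on $l$,
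\begin{equation}\label{eq:gamma}
g_k(M+\eta\id,\psi_*)\le N_t(m,k-1)\qquad(1\le k\le q).
\end{equation}
For positive definite $A$, the inequality $u\ad A^{-1}u\le N$ is equivalent to $uu\ad\le NA$. Taking $k=q$ and then $\eta\to0$ proves Eq.~\eqref{eq:main}.

For Eq.~\eqref{eq:robust}, note that any set of $k+1$ indices contains one that does not belong to the $k$ largest eigenvalues. Hence
\begin{equation}
e_{k+1}(\lambda)=\lambda_je_k(\lambda^{(j)})+e_{k+1}(\lambda^{(j)})\le\big(\lambda_j+\tau_k(A)\big)\,e_k(\lambda^{(j)}),
\end{equation}
and so $g_{k+1}(A,u)\ge u\ad(A+\tau_k(A)\id)^{-1}u$. Combining this with Eq.~\eqref{eq:gamma} and letting $\eta\to0$ completes the proof.

\section{Proof of the general lower bounds}\label{app:bounds}

We repeatedly use that a trigonometric polynomial of degree at most $t$ has the same average over the circle as over any $t+1$ equally spaced points.

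\textit{The bound in Theorem~\ref{thm:pinch}.} By linearity we may take $\rho=vv\ad$. The matrix $\rho(\thv)$ has degree at most one in each angle. Its average is therefore unchanged if $\theta_l$ is drawn uniformly from $\{\theta_{l*},\theta_{l*}+\pi\}$. Lemma~\ref{lem:main} with $q=d$ and $t=1$ gives Eq.~\eqref{eq:state}. The case $W_l=\id$, $\thv_*=\boldsymbol0$ is Eq.~\eqref{eq:pinch}. Conversely, one can absorb $\thv_*$ into the fixed gates and move all fixed gates to the end of the circuit. This only conjugates the generators, so the two inequalities have the same optimal constant.

\textit{Equation~\eqref{eq:var} and its $r$-shared version.} Let $\mathcal U_l(\theta_l)$ be conjugation by the factors that contain $\theta_l$, restricted to the space $\VC$ of Definition~\ref{def:dim}. It is orthogonal for the Hilbert--Schmidt inner product. Let $v$ and $w$ be the orthogonal projections onto $\VC$ of the traceless parts of $\rho$ and $O$. The projection commutes with conjugation by the gates, and one of the two traceless parts lies in $\VC$. Therefore
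\begin{equation}
C(\thv)=c_0+\langle w,\mathcal U_m(\theta_m)\cdots\mathcal U_1(\theta_1)v\rangle,\qquad c_0=\Tr[O]/d .
\end{equation}
A weighted sum of costs has the same form on the direct sum of their spaces.

Complexify $\VC$, add one dimension on which all gates act trivially, and put $\psi(\thv)=1\oplus\mathcal U_m\cdots\mathcal U_1v$. For an $r$-shared PQC, $\psi\psi\ad$ has degree at most $2r$ in each angle. Its average can thus be taken over $2r+1$ equally spaced values of each $\theta_l$, one of which is $\theta_{l*}$. Apply Lemma~\ref{lem:main} with $q\le D+1$ and $t=2r$, and evaluate Eq.~\eqref{eq:main} on the vector $(c+c_0-\E C)\oplus w$ with $c$ real. Writing $\delta=C(\thv_*)-\E C$, $\nu=\Var C$ and $N=N_{2r}(m,D)$, we get
\begin{equation}
(c+\delta)^2\le N(c^2+\nu).
\end{equation}
For $\delta\ne0$, the choice $c=\nu/\delta$ reduces this to $\nu+\delta^2\le N\nu$. Hence $\Delta^2\le(N-1)\nu$. This is the first part of Proposition~\ref{prop:shared}, and $r=1$ gives Eq.~\eqref{eq:var}.

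\textit{Equation~\eqref{eq:approx}.} Take $\VC$ to be all traceless Hermitian operators, so that $q=d^2$, and replace the first component of $\psi$ by a constant $\Lambda>0$. Then $M$ is $0\oplus\Sigma$ plus a positive matrix of rank one. Eigenvalue interlacing gives $\tau_{k+1}(M)\le\tau_k(\Sigma)$. Evaluate Eq.~\eqref{eq:robust}, with $k+1$ in place of $k$, on the vector $\Lambda^{-1}(c_0-\E C)\oplus w$. Letting $\Lambda\to\infty$ and using $\|w\|^2\le\Tr O^2$ gives the claim.

\section{Proof of the bound for fidelity costs}\label{app:fid}

Let $\rho=\ket v\bra v$, $z_l=e^{i\theta_l}$, $P_l=(\id+H_l)/2$ and $Q_l=\id-P_l$. Then $F:=1-C=|a|^2$, where
\begin{equation}
a=\bra w(P_m+z_mQ_m)W_m\cdots(P_1+z_1Q_1)W_1\ket v=\sum_{x\in\{0,1\}^m}a_xz^x .
\end{equation}
Put $\mu=\E F=\sum_x|a_x|^2$ and $\nu=\Var F$. We may assume $\mu>0$. We first show that if $\nu$ is small, then $a$ is close to a single monomial on average. We then apply Theorem~\ref{thm:pinch} to the difference.

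Fix $j$ and write $a=\alpha+\beta z_j$, with $\alpha$ and $\beta$ independent of $z_j$. Define $s=|\alpha|^2+|\beta|^2$, $h=|\alpha|^2-|\beta|^2$ and $p=\beta\bar\alpha$. Then
\begin{equation}\label{eq:bloch}
F=s+pz_j+\bar p\bar z_j,\qquad h^2=s^2-4|p|^2 .
\end{equation}
Take $l\ne j$. The functions $F,s,h,p$ contain only the powers $z_l^{-1},z_l^0,z_l^1$, and we mark the coefficient of $z_l^{\pm1}$ by a subscript $\pm$. The coefficient of $z_l^2$ in the second identity reads $h_+^2=s_+^2-4p_+\overline{p_-}$. The first identity gives $F_+=s_++p_+z_j+\overline{p_-}\bar z_j$. By Parseval's identity,
\begin{equation}
\E|h_+|^2\le\E\big[|s_+|^2+2|p_+|^2+2|p_-|^2\big]\le2\,\E|F_+|^2\le\nu .
\end{equation}
As $h$ is real, its Fourier modes that involve $z_l$ have total squared weight $2\E|h_+|^2\le2\nu$. Summing over $l\ne j$ gives $\Var h\le2(m-1)\nu$. We also have $\E s^2\ge(\E s)^2=\mu^2$ and $2\E|p|^2\le\nu$. Averaging the second identity in Eq.~\eqref{eq:bloch} now yields
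\begin{equation}
(\E h)^2=\E s^2-4\E|p|^2-\Var h\ge\mu^2-2m\nu .
\end{equation}
Therefore $4\,\E|\alpha|^2\,\E|\beta|^2=\mu^2-(\E h)^2\le2m\nu$. The larger of $\E|\alpha|^2$ and $\E|\beta|^2$ is at least $\mu/2$, so the smaller is at most $m\nu/\mu$.

These two numbers are the sums of $|a_x|^2$ over $x_j=0$ and over $x_j=1$. Let $y_j$ be the bit with the larger sum, and put $b=a-a_yz^y$. Every $x\ne y$ differs from $y$ in some position, so $\eta:=\E|b|^2\le m^2\nu/\mu$. Since also $\eta\le\mu$,
\begin{equation}
\eta\le\sqrt{\mu\eta}\le m\sqrt\nu .
\end{equation}

The function $b$ is an amplitude of the same form as $a$ on $\mathbb C^{d+1}$. The generators are $H_l\oplus(-1)^{y_l}$, the fixed gates are $W_l\oplus1$, and the input and output vectors are $v\oplus1$ and $w\oplus(-\bar a_y)$. Equation~\eqref{eq:state} does not depend on normalization, so $|b|^2\le N\eta$ everywhere, with $N=N_1(m,d)$. Using $|a_y|^2=\mu-\eta$, we find at every point
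\begin{equation}
|F-\mu|=\big|2\operatorname{Re}(\overline{a_yz^y}\,b)+|b|^2-\eta\big|\le2\sqrt{\mu N\eta}+N\eta\le3mN\sqrt\nu .
\end{equation}
This is Eq.~\eqref{eq:fid}.

\section{Proof of Theorem~\ref{thm:example} and of optimality in Theorem~\ref{thm:pinch}}\label{app:zeno}

We use the operators in Eq.~\eqref{eq:ops} and the circuit in Eq.~\eqref{eq:zeno}, with $W=e^{-i\epsilon J}$ and $\epsilon>0$. The matrix $J$ is tridiagonal, its eigenvalues are $-k/2,-k/2+1,\dots,k/2$, and
\begin{equation}\label{eq:coherent}
\bra je^{-i\phi J}\ket0=\binom kj^{1/2}\cos^{k-j}(\phi/2)\sin^j(\phi/2).
\end{equation}

\textit{Optimality in Theorem~\ref{thm:pinch}.} We may compute $\E\rho(\thv)$ with $\theta_l=\pi x_l$, where $x$ is uniform on $\{0,1\}^m$. Since $HW=W^{-1}H$ and $H\ket0=\ket0$, the output is then $W^S\ket0$ up to a phase. Here $S=\sum_ls_l$, and the $s_l=(-1)^{x_l+\cdots+x_m}$ are independent uniform signs. The point $\thv=\boldsymbol0$ has $S=m$.

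The symmetric function $\sum_{|T|\le k}\prod_{l\in T}s_l$, where $T\subseteq\{1,\dots,m\}$, equals $K(S)$ for a polynomial $K$ of degree at most $k$ (a sum of Krawtchouk polynomials). With $N=N_1(m,k)$ we have $K(m)=N$, and $\E K(S)^2=N$ by orthogonality of the monomials. By Eq.~\eqref{eq:coherent}, for small $\epsilon$ there is a vector $w_\epsilon$ such that, for $|S|\le m$,
\begin{equation}
\bra{w_\epsilon}W^S\ket0=\cos^k(\epsilon S/2)\,K\!\Big(\frac2\epsilon\tan\frac{\epsilon S}2\Big).
\end{equation}
The right side tends to $K(S)$ as $\epsilon\to0$. Hence $\bra{w_\epsilon}\rho(\boldsymbol0)\ket{w_\epsilon}/\bra{w_\epsilon}\E\rho(\thv)\ket{w_\epsilon}\to N^2/N=N_1(m,d-1)$, and no smaller constant is possible.

\textit{A fourth-moment bound.} We return to continuous angles and write $\psi_j=\bra jU(\thv)\ket0$. We claim that
\begin{equation}\label{eq:L4}
\big(\E|\psi_j|^4\big)^{1/4}\le e^{k/2}\,(\epsilon^2km)^{j/2}\qquad(0\le j\le k).
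\end{equation}
Put $\epsilon_0=(km)^{-1/2}$. For $\epsilon>\epsilon_0$ the claim follows from $|\psi_j|\le1$, so assume $\epsilon\le\epsilon_0$.

In $W=\cos(\epsilon J)-i\sin(\epsilon J)$, the first term preserves the two eigenspaces of $H$ and the second exchanges them. Let $(-1)^{x_l}$ be the eigenvalue of $H$ at the $l$th trainable gate, with $x_0=0$, and put $y_l=x_l+x_{l-1}$ modulo $2$. The map $x\mapsto y$ is a linear bijection of $\mathbb F_2^m$. Up to an overall phase,
\begin{equation}
\psi_j=\sum_{x}c_{y(x)}(\epsilon)\,e^{ix\cdot\thv},\qquad c_y(\epsilon)=\bra j\cos^{m-|y|}(\epsilon J)\,[-i\sin(\epsilon J)]^{|y|}\ket0 ,
\end{equation}
where $|y|$ is the Hamming weight. Each $c_y$ is an entire function of $\epsilon$. It vanishes to order at least $j$ at zero, because $\bra jJ^p\ket0=0$ for $p<j$. Put $\xi=\epsilon_0\|J\|=\frac12\sqrt{k/m}$. On the complex circle $|\epsilon|=\epsilon_0$ we have $|c_y|\le b_y:=(\cosh\xi)^{m-|y|}(\sinh\xi)^{|y|}$. The maximum principle applied to $c_y(\epsilon)/\epsilon^j$ gives $|c_y(\epsilon)|\le(\epsilon/\epsilon_0)^jb_y$.

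In the expansion of $\E|\psi_j|^4$, only quadruples with $x^{(1)}+x^{(2)}=x^{(3)}+x^{(4)}$ survive. For these, the four strings $y^{(1)},\dots,y^{(4)}$ sum to zero modulo $2$. Summing over all quadruples with the latter property, one coordinate at a time, gives
\begin{equation}
\E|\psi_j|^4\le\Big(\frac{\epsilon}{\epsilon_0}\Big)^{4j}\big(\cosh^4\xi+6\cosh^2\xi\sinh^2\xi+\sinh^4\xi\big)^m=\Big(\frac{\epsilon}{\epsilon_0}\Big)^{4j}\cosh^m(4\xi).
\end{equation}
Since $\cosh^m(4\xi)\le e^{8m\xi^2}=e^{2k}$, Eq.~\eqref{eq:L4} follows.

\textit{The first cost.} For $\epsilon=\pi/m$, Eq.~\eqref{eq:coherent} gives $U(\boldsymbol0)\ket0=\ket k$, so $C(\boldsymbol0)=0$. By Eq.~\eqref{eq:L4}, $\E[(1-C)^2]=\E|\psi_k|^4\le(e\pi^2k/m)^{2k}$. As $e\pi^2<27$, this proves Eq.~\eqref{eq:ex1}.

\textit{The second cost.} For $\epsilon=\pi/(2m)$ we have $U(\boldsymbol0)\ket0=\ket+^{\otimes k}$, so $C(\boldsymbol0)=-1$. In general $C=-\sum_j\overline{\psi_{k-j}}\,\psi_j$. The triangle and Cauchy--Schwarz inequalities, together with Eq.~\eqref{eq:L4}, give
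\begin{equation}
\big(\E C^2\big)^{1/2}\le\sum_{j=0}^k\big(\E|\psi_{k-j}|^4\,\E|\psi_j|^4\big)^{1/4}\le(k+1)\,e^k\Big(\frac{\pi^2k}{4m}\Big)^{k/2}.
\end{equation}
Using $k+1\le2^k$ and $e^2\pi^2<73$ proves Eq.~\eqref{eq:ex2}.

It remains to bound the dimension. For even $d$, the eigenvalues of $J$ form $d/2$ pairs $\pm\lambda$ with $\lambda=\frac12,\frac32,\dots,\frac k2$. Each pair spans a two-dimensional block. Since $H$ and $R$ anticommute with $J$, they exchange the two eigenspaces in each block. Thus $J$, $H$ and $R$ all lie in the space $\VC$ of block-diagonal Hermitian operators that are traceless on every block. This space has dimension $3d/2$ and is invariant under the gates, which completes the proof of Theorem~\ref{thm:example}.

Finally we check the statements about the Lie algebra in Section~\ref{sec:demo}. On the block labeled by $\lambda$, the operators $H$ and $J/\lambda$ are anticommuting involutions, and $[J,[J,H]]=4\lambda^2H$. The numbers $4\lambda^2$ are distinct, so linear combinations of repeated double commutators isolate $H$ on any one block. Further commutators give all of $\mathfrak{su}(2)$ on that block. The algebra is therefore $i\VC\cong\mathfrak{su}(2)^{\oplus d/2}$. Under its Haar measure the Bloch vectors of the blocks are independent and uniform on the sphere. If the input has weight $p_\lambda$ in block $\lambda$, the variance is $\sum_\lambda p_\lambda^2/3\ge2/(3d)$.

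\section{Proof of Corollaries~\ref{cor:order} and~\ref{cor:threshold}}\label{app:cor}

\textit{Corollary~\ref{cor:order}.} Let $f(x)=x\log(1+m/x)$. This function is increasing and concave, with $f(0^+)=0$ and $f(1)=\log(1+m)$, and $f(x)\in\Theta(m)$ for $x\ge m$. The estimates on $N_t$ in the main text give $\log N_2(m,D)\in\OC(f(D))$ and $\log[3mN_1(m,d)]\in\OC(f(d))$. The lower bounds on the infimum then follow from Theorem~\ref{thm:var}.

For the upper bounds, let $k$ be the largest odd integer not exceeding $\min\{2D/3-1,\,m/600\}$. Then $k\in\Theta(\min\{D,m\})$, so $f(k)\in\Theta(f(D))$. The second cost in Theorem~\ref{thm:example} has dimension at most $D$. It has $|\E C|\le1/2$, so its minimum is at least $1/2$ below the mean. Hence
\begin{equation}
\frac{\Var C}{\Delta^2}\le4\Big(\frac{73k}m\Big)^k\le\Big(\frac{292k}m\Big)^k=e^{-\Omega(f(k))},
\end{equation}
where the last step uses $m/k\ge600$. For fidelity costs, apply the same argument to the first cost in Theorem~\ref{thm:example}, with $k=\min\{d-1,\lfloor m/600\rfloor\}$ and any remaining levels left unused.

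\textit{Corollary~\ref{cor:threshold}.} If $D\in o(n/\log n)$, then $N:=N_2(m,D)\le(1+2m)^D=e^{o(n)}$. On a barren plateau, Eqs.~\eqref{eq:equiv} and~\eqref{eq:var} give $\Delta^2\le Nm\max_l\Var[\partial_lC]$, which is exponentially small. If there were a narrow gorge, then $\E|C-\E C|\le\int_0^\infty\min\{1,G/\delta^2\}\,d\delta=2\sqrt G$, and hence $\Var C\le2\Delta\sqrt G$. Equation~\eqref{eq:var} would give $\Delta\le2N\sqrt G$. This is exponentially small, contradicting the required depth of the minimum.

For the second part, let $d$ be the smallest power of two with $k=d-1\ge n/\log_2n$, and take the second cost in Theorem~\ref{thm:example} with $m=n^2$. Its dimension is in $\OC(n/\log n)$. For large $n$ we have $d<n$ and $73k/m\le1/n$, so $\E C^2\le n^{-k}\le2^{-n}$, while $C(\boldsymbol0)=-1$. Equation~\eqref{eq:equiv} gives the barren plateau, and Chebyshev's inequality gives the narrow gorge.

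\section{Proof of Proposition~\ref{prop:shared}}\label{app:shared}

The first part was proved in Appendix~\ref{app:bounds}. For the second, split $\mathbb C^d$ into two-dimensional blocks labeled by $a=1,\dots,d/2$, and put $H=\bigoplus_aZ$ and $A=\bigoplus_a5^aX$. The differences of eigenvalues of $A$ are $0$, $\pm2\cdot5^a$, and $\pm5^a\pm5^b$ with $a<b$. These $L+1$ numbers are distinct, because base-$5$ expansions with digits in $\{-2,\dots,2\}$ are unique.

Let $\ket v$ be a uniform superposition of the eigenvectors of $A$. As $O$ ranges over Hermitian operators, $\bra ve^{ixA}Oe^{-ixA}\ket v$ ranges over all real-valued exponential sums with these $L+1$ frequencies. By the Vandermonde determinant, the derivatives of orders $0,\dots,L$ at $x=0$ can be given any real values. Fix $O$ such that
\begin{equation}
\bra ve^{ixA}Oe^{-ixA}\ket v=x^L+\OC(|x|^{L+1}).
\end{equation}

Put $A_\pm(\theta)=e^{\mp i\theta H/2}Ae^{\pm i\theta H/2}$, so that $A_++A_-=2A\cos\theta$. For real $c$, the unitary $e^{-icA_\pm(\theta)}$ is a product of two factors of the allowed form, since $-H$ is also an involution. Suzuki's product formulas~\cite{suzuki} approximate $e^{-i\epsilon(A_++A_-)/2}$ to any prescribed order in $\epsilon$ by a product of such unitaries, whose number depends only on the order. There is thus a block of $r=r(d)$ factors sharing the angle $\theta$ that equals $e^{-i\epsilon A\cos\theta}+\OC(\epsilon^{L+1})$, uniformly in $\theta$.

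Apply $m$ such blocks to $\ket v$. For fixed $m$ and $d$, as $\epsilon\to0$,
\begin{equation}
\epsilon^{-L}C(\thv)\longrightarrow T^L\quad\text{uniformly in }\thv,\qquad T=\sum_{l=1}^m\cos\theta_l .
\end{equation}
The function $T^L$ takes the values $0$ and $m^L$, so it departs from its mean by at least $m^L/2$. The variables $\cos\theta_l$ are independent and symmetric, and their even moments are at most those of a standard Gaussian. Hence $\E T^{2L}\le(2L-1)!!\,m^L\le(Lm)^L$. The ratio $\Var C/\Delta^2$ therefore converges to a number at most $4(L/m)^L$, and any sufficiently small $\epsilon>0$ gives the stated bound.

\end{document}
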